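# How Far Must Training and Test Nodes See? The Exact Interplay Threshold for Node Classification on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interplay between training and test nodes is thought to drive the generalization of transductive graph neural networks (GNNs), but existing bounds do not say how much of it is needed. We answer this question for the sparse stochastic block model with two equal classes, mean degree $d$, edge correlation $\theta$ with $d\theta^2>1$, and features that carry no label information. The graph has $N$ nodes and $m=N^{\beta+o(1)}$ labels, where $m\to\infty$ and $\beta<1$. A learner with unrestricted computation sees $R$ hops around each training node and $L$ hops around the test node. We find the exact boundary, on the scale $\log N$, at which its best accuracy jumps from $1/2$ to that of a learner who sees the whole graph. For $R=L$, which is the information available to a supervised $L$-layer GNN, the jump is at
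$$L^*=\frac{\ln (N/m)}{\ln\max\{d,\ d^2\theta^4\}},$$
and it takes a bounded number of layers when $d\theta^4\neq1$. When $d\theta^4>1$, optimal accuracy is reached while a typical test node still has no training node in its receptive field. The results cover receptive fields that contain polynomially many cycles, where the usual tree approximation can give the wrong threshold.

## 1 INTRODUCTION

In transductive node classification, a few labeled nodes must serve a large graph. Sun et al. (2024) observed that the accuracy of a GNN falls with the distance from the training set. They gave a PAC-Bayesian bound that improves with the *$L$-hop interplay*, a weighted count of training–test pairs within $L$ hops, and proposed a global workspace to increase it.

An upper bound on the generalization gap leaves two questions open. Is interplay necessary, whatever the architecture and the training procedure? If so, is a count of nearby pairs the right way to measure it?

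We settle both questions on the two-class sparse block model with uninformative features, where all information about a test label must travel through the graph. Our contributions are as follows.

- We bound the accuracy of every learner with given receptive fields, at every graph size (Theorem 1). The bound applies to message-passing GNNs of any width under any supervised training procedure.
- We construct learners that match this bound. A single *interplay exponent* separates chance accuracy from optimal accuracy, until the receptive fields cover the graph (Theorem 2).
- We identify a transition at $d\theta^4=1$. Below it, counting pairs within $L$ hops gives the correct depth for supervised learning. Above it, a constant fraction of that depth suffices (Corollary 1).
- We show that cycles reduce the radius needed for local inference when $d\theta^4>1$ and there are polynomially fewer than $\sqrt N$ labels (Corollary 2).

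**Table 1:** Critical radius in units of $\log_dN$, for $m=N^{\beta+o(1)}$ and $\kappa=\log_d(d\theta^2)$.

| | $d\theta^4\le1$ | $d\theta^4>1$ |
|---|---|---|
| A training node comes within $L$ hops | $1-\beta$ | $1-\beta$ |
| Supervised learning succeeds ($R=L$) | $1-\beta$ | $\frac{1-\beta}{2\kappa}$ |
| Local inference succeeds ($R=0$) | $\min\{\frac{1-\beta}{\kappa},1\}$ | $\min\{\frac{1-\beta}{\kappa},\,1-\beta(2-\frac1\kappa)\}$ |

Related works are discussed in Appendix A, and all proofs are in Appendix B.

## 2 GENERALIZATION THRESHOLDS WITH TRAIN–TEST INTERPLAY

### 2.1 PRELIMINARIES

**Graph model.** Fix $d>1$ and $0<|\theta|<1$ with $d\theta^2>1$. For even $N>2d$, the label vector $\sigma\in\{\pm1\}^N$ is uniform subject to $\sum_u\sigma_u=0$. Given $\sigma$, each pair is an edge of $G$ independently with probability
$$p_{uw}=\frac dN(1+\theta\sigma_u\sigma_w).$$
The training set $S$ of size $m\ge1$ and the test node $v\notin S$ are uniformly random. Nodes have distinct names and may have features independent of $(G,\sigma)$. We write
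$$H=\log_dN,\qquad \kappa=\log_d(d\theta^2)\in(0,1).$$
Thus $d\theta^4>1$ exactly when $\kappa>1/2$. The letter $C$ denotes constants that depend only on $d$ and $\theta$.

**Definition 1 ($(R,L)$-learner)** *The learner receives the names of $v$ and of the nodes in $S$, the labels $\sigma_S$, and the adjacency lists of all nodes at distance less than $R$ from $S$ or less than $L$ from $v$. It knows $N,d,\theta$ and may perform any randomized computation. We write $\mathrm{Acc}(R,L)$ for the largest probability with which such a learner outputs $\sigma_v$.*

The supervised loss of an $L$-layer message-passing GNN depends only on the $L$-hop fields of the training nodes. Its prediction depends only on the trained weights and the $L$-hop field of $v$. It is therefore an $(L,L)$-learner, even if it uses training labels as inputs or learns an embedding for each node. Degree normalization adds one hop. Label propagation with $L$ steps is a $(0,L)$-learner.

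**The benchmark.** The *broadcast tree* is a Galton–Watson tree with Poisson$(d)$ offspring. Its root has a uniform label, and each child agrees with its parent independently with probability $(1+\theta)/2$. Let $p_s$ be the best accuracy for the root label, given the tree to depth $s$ and the labels at depth $s$. Put $p^*=\lim_sp_s$. Since $d\theta^2>1$, we have $p^*>1/2$ (Kesten & Stigum, 1966; Evans et al., 2000).

### 2.2 MAIN RESULTS

We first reduce learning to a connectivity problem that involves no labels. Define $d'=d+O(1/N)$ and $\theta'=\theta+O(1/N)$ by
$$d'(1\pm\theta')/N=-\ln\big(1-d(1\pm\theta)/N\big).$$
Let $F$ consist of $2m$ *training trees* of depth $R$ and one *test tree* of depth $L$, all independent with Poisson$(d')$ offspring. Number its vertices $1,\dots,n$. Each vertex $c$ draws an independent uniform $J_c\in\{1,\dots,N/2\}$, and we add a *link* $\{c,J_c\}$ if $J_c<c$.

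**Lemma 1 (Percolation bound for transductive learning)** *Keep every link, and keep each tree edge independently with probability $\theta'^2$. If $m\le N/4$, then*
$$(2\,\mathrm{Acc}(R,L)-1)^2\le4\Pr(\text{the test root is connected to a training root})+4\Pr(n>N/2).$$

**Theorem 1 (Accuracy bound for every learner)** *For all integers $0\le j\le L$ and $0\le k\le R$,*
$$(2\,\mathrm{Acc}(R,L)-1)^2\le\frac CN\Big[md^{R+L}\theta^{2(j+k)}+d^L\sum_{h=0}^j(d\theta^4)^h+md^R\sum_{h=0}^k(d\theta^4)^h\Big].\tag{1}$$

For the asymptotic results we assume
$$m\to\infty,\quad L\to\infty,\quad \log_Nm\to\beta<1,\quad R/H\to r,\quad L/H\to\ell.\tag{2}$$
When $\beta+r<1$, define
$$\mu(\beta,r)=\begin{cases}\beta+\kappa r,&\kappa\le\frac12,\\[2pt] \max\Big\{\beta+\kappa r,\ 1-\dfrac{\kappa(1-\beta-r)}{2\kappa-1}\Big\},&\kappa>\frac12.\end{cases}$$
When also $\ell<1$, the *interplay exponent* is
$$\mathcal I=\mu(\beta,r)+\mu(0,\ell)-1.$$

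**Theorem 2 (Exact interplay threshold)** *Assume (2).*

*(i) If $\beta+r<1$, $\ell<1$ and $\mathcal I<0$, then $\mathrm{Acc}(R,L)\to1/2$.*

*(ii) $\mathrm{Acc}(R,L)\to p^*$ under any one of the following conditions:*

- *(a) $\max\{md^R,d^L\}/N\to\infty$, which holds if $\beta+r>1$ or $\ell>1$;*
- *(b) $\beta+r<1$, $\ell<1$ and $\mathcal I>0$;*
- *(c) $\beta+r<1$, $\ell<1$ and $m(d\theta^2)^{R+L}/N\to\infty$.*

*(iii) No learner has accuracy above $p^*+o(1)$, even if it sees the whole graph.*

To interpret $\mathcal I$, call $\langle f,\sigma\rangle^2/\|f\|_2^2$ the *mass* of a weighting $f$ of the nodes. The edges between two weightings reveal their relative sign once the product of their masses is much larger than $N$. The spheres around the training nodes, signed by their labels, have mass about $m(d\theta^2)^R=N^{\beta+\kappa r+o(1)}$. When $d\theta^4>1$, cycles inside a large receptive field reveal the relative signs of its branches. Reweighting the branches raises the mass to the second term in $\mu$.

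**Corollary 1 (Depth for supervised learning)** *Let $m\to\infty$, $\log_Nm\to\beta<1$, and $L^*=\ln(N/m)/\ln\max\{d,d^2\theta^4\}$. If $L-L^*\to+\infty$, then $\mathrm{Acc}(L,L)\to p^*$. If $L-L^*\to-\infty$ and $d\theta^4\ne1$, then $\mathrm{Acc}(L,L)\to1/2$. For $d\theta^4=1$, the latter conclusion holds if $L-L^*+\log_d\ln N\to-\infty$.*

**Corollary 2 (Radius for local inference)** *Assume (2) with $R=0$, and let*
$$\ell^*=\min\Big\{\frac{1-\beta}\kappa,\ 1-\beta\Big(2-\frac1\kappa\Big)_+\Big\}.$$
*Then $\mathrm{Acc}(0,L)$ tends to $1/2$ if $\ell<\ell^*$ and to $p^*$ if $\ell>\ell^*$.*

For example, take $d=16$, $\theta^2=1/2$ and $m=N^{1/4}$. A training node comes into reach at radius $\frac34H$. Supervised learning needs only $\frac12H$. Local inference needs $\frac56H$, whereas the tree approximation $m(d\theta^2)^L=N$ predicts $H$.

## 3 CONCLUSION

On the sparse block model with few labels, sufficient interplay decides whether a learner performs at chance or optimally, and we have determined how much is sufficient. The results concern two equal classes and uninformative features. The impossibility statements apply to trained message-passing GNNs. The matching learners are explicit algorithms, and we do not claim that gradient descent finds them. They run in polynomial time under (b) and (c), while the learner for (a) uses exhaustive search. The accuracy inside the transition window remains open.

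## A RELATED WORKS

**Generalization bounds for GNNs.** Liao et al. (2021) give PAC-Bayesian bounds in terms of degrees and weight norms. For node classification, Ma et al. (2021) use the distance between aggregated training and test features, Sun et al. (2024) use the $L$-hop interplay, and Park et al. (2026) use optimal transport. These are upper bounds on a generalization gap. They do not determine the receptive field that learning requires.

**Block models with few labels.** Recovery from the whole graph is possible when $d\theta^2>1$ (Massoulié, 2014; Mossel et al., 2018) and impossible otherwise (Mossel et al., 2015). Its optimal accuracy is $p^*$ (Mossel et al., 2016; Yu & Polyanskiy, 2024). Kanade et al. (2016) compare local and global algorithms when a small fraction of the labels is revealed. For $m=N^\beta$, coupling with a tree and bounding the diameter show that the critical radius has order $\log N$. To our knowledge, its value over the full parameter range was unknown, and the role of the training nodes' receptive fields had not been determined.

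**Depth and long-range dependence.** Baranwal (2026) analyzes the value of each layer of a statistically derived message-passing rule on sparse graphs with informative features. Bianchi (2026) shows experimentally that reaching a distant node does not imply using it. Our impossibility results apply to all rules, including those that exploit node identities and cycles.

**Techniques.** Exploring a graph through a marked branching process is due to Norros & Reittu (2006). Information percolation is due to Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020). Applied directly to the block model, it takes no account of the learner's radius. Our step is to simulate all collisions in the exploration by label-independent links, which retains both the radius and the exact factor $\theta^2$ per hop. The resulting percolation resembles the tiny giant of Bhamidi et al. (2021).

Counting edges between two spheres is the sphere comparison of Abbe & Sandon (2015), whose sufficient conditions include a lower bound on $d\theta^4$. Our relay extends it, in the spirit of the path statistics of Mossel et al. (2018). Improving a rough estimate by a final round of belief propagation follows Mossel et al. (2016).

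## B PROOFS IN SECTION 2

We begin with four known tools.

**Lemma 2 (Information percolation (Abbe & Boix-Adserà, 2020))** *Put independent uniform signs $X_c$ on the vertices of a finite graph. Each edge $e=\{c,c'\}$ reports $Y_e=X_cX_{c'}Z_e$, where the $Z_e$ are independent signs of mean $\theta_e$. For a vertex $o$ and a set $O$, the quantity $\mathbb E\big[\mathbb E[X_o\mid X_O,Y]^2\big]$ is at most the probability that $o$ is connected to $O$ when each edge is kept independently with probability $\theta_e^2$.*

**Lemma 3 (Local limit (Bollobás et al., 2007; Mossel et al., 2015))** *For fixed $s$, the labeled $s$-ball of a random node converges in total variation to the first $s$ generations of the broadcast tree. The average over all nodes of a bounded function of the ball converges in probability to its mean on the tree. Both statements allow independent node marks and the deletion of boundedly many nodes.*

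**Lemma 4 (Kesten–Stigum martingale (Kesten & Stigum, 1966))** *On the broadcast tree with labels $\tau$ and root $o$, the variables $W^{(h)}=(d\theta)^{-h}\sum_{w\text{ at depth }h}\tau_w$ satisfy $\mathbb E[\tau_oW^{(h)}]=1$. They converge almost surely and in $L^2$ to a limit $W$. Almost surely on survival, the generation sizes $Z_h$ tend to infinity and $W\ne0$.*

To see the last assertion, condition on $h$ generations. Then $(d\theta)^hW$ is a signed sum of $Z_h$ independent copies of the nonconstant variable $\tau_oW$. By the Kolmogorov–Rogozin inequality, each of its atoms has mass $O(Z_h^{-1/2})$.

**Lemma 5 (Robust reconstruction (Yu & Polyanskiy, 2024))** *Fix $c\in(0,1]$. Replace the labels $\tau_u$ at depth $s$ by conditionally independent signs of mean $c\tau_u$. The best accuracy for the root still tends to $p^*$ as $s\to\infty$.*

The case $\theta<0$ of Lemma 5 follows from the case $\theta>0$ by flipping the labels at odd depths.

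### B.1 PROOF OF LEMMA 1

*Proof.* **① Independent roots.** Replace $G$ by the multigraph with independent Poisson multiplicities of means $\lambda_{uw}=d'(1+\theta'\sigma_u\sigma_w)/N$. Merging parallel edges recovers $G$.

Draw the test node and then $2m$ training nodes independently and uniformly. The expected number of repeated draws is at most $m(2m+1)/N$. Hence, with probability at least $1-2m/N\ge1/2$, there are $m$ distinct training nodes different from $v$. On this event, which is independent of $(G,\sigma)$, run the given learner on the first $m$ of them. Otherwise guess at random. By Cauchy–Schwarz,
$$(2\,\mathrm{Acc}(R,L)-1)^2\le4\,\mathbb E\big[\mathbb E[\sigma_v\mid\text{view}]^2\big],\tag{3}$$
where the view is that of Definition 1 in the new experiment.

**② Generating the view from the forest.** Give $F$ broadcast labels $\tau$ with parameter $\theta'$ and independent uniform root labels. Independently give each vertex $c$ a *mark*, uniform among the $N/2$ graph nodes with label $\tau_c$. The root marks are independent uniform nodes. If $c$ has mark $u$, its numbers of children with the various marks $w$ are independent Poisson$(\lambda_{uw})$ variables.

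The *height* of a vertex is the prescribed depth of its tree minus its own depth. Visit the vertices of positive height in order of decreasing height. *Open* a vertex if it is a root or its parent was opened, provided that no vertex with its mark has been opened. On opening $c$ with mark $u$, consider each graph node $w\ne u$ that is not yet the mark of an opened vertex. Set the multiplicity of $uw$ to the number of children of $c$ with mark $w$. At the end, fill in all remaining pairs independently.

Each pair is set once, by a fresh Poisson variable of the right mean, so the multigraph has the required law. The procedure is breadth-first search, and it opens exactly the nodes whose adjacency lists are in the view. The view is therefore a function of $F$, the marks and the labels of the training roots.

Let $\Pi$ be the partition of the forest vertices by mark. The construction is invariant under renaming graph nodes. Given $(F,\tau,\Pi)$, the blocks thus receive uniformly random distinct names. The marks consequently reveal nothing about $\tau$ beyond $\Pi$.

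**③ Generating collisions from links.** Condition on $F$, with $n\le N/2$, and on $\tau$. Build $\Pi$ in the order $1,\dots,n$. Vertex $c$ joins each existing block of label $\tau_c$ with probability $2/N$, and otherwise starts a new block.

The following rule has exactly these transition probabilities. Vertex $c$ joins the block of $J_c$ if $J_c<c$, the vertex $J_c$ started its block, and $\tau_c\tau_{J_c}=1$. Otherwise it starts a new block. So $\Pi$ can be computed from the pointers $J$ and the products $\tau_c\tau_{J_c}$ along links. The pointers are independent of $\tau$.

**④ Percolation.** Condition on $F$ and $J$. Apply Lemma 2 with $\theta_e=\theta'$ on tree edges and $\theta_e=1$ on links. A tree edge parallel to a link adds neither information nor connectivity.

Define $\tau_c$ to be $X_c$ times the product of the $Y_e$ on the tree path from its root to $c$. Then $\tau$ has the broadcast law and equals $X$ at the roots. Its products along links are functions of $Y$. By data processing, the conditional contribution to the expectation in (3) is at most the connection probability. Bounding it by $1$ when $n>N/2$ completes the proof. □

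### B.2 PROOF OF THEOREM 1

*Proof.* We may assume that $N$ is large, $m\le N/4$ and $R,L\le H$, since otherwise (1) is trivial. Replacing $(d',\theta')$ by $(d,\theta)$ then changes the estimates below by bounded factors.

First percolate the tree edges. Let $K_v$ consist of the test-tree vertices of height at least $j$, together with all vertices joined to them by kept tree edges. Define $K_S$ in the training trees in the same way, using height $k$. These sets are independent and contain the respective roots. Since $d\theta^2>1$,
$$\mathbb E|K_v|\le Cd^{L-j}(d\theta^2)^j=Cd^L\theta^{2j},\qquad \mathbb E|K_S|\le Cmd^R\theta^{2k}.\tag{4}$$

The kept tree edges divide the remaining vertices into clusters $\Gamma_1,\Gamma_2,\dots$. The top vertex of a cluster has height less than $j$ in the test tree, or less than $k$ in a training tree. The kept descendants of a vertex of height $h$ form a Poisson$(d\theta^2)$ tree of depth $h$, whose size has second moment at most $C(d\theta^2)^{2h}$. Summing over possible top vertices shows that $\nu=\frac2N\sum_i|\Gamma_i|^2$ satisfies
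$$\mathbb E\nu\le\frac CN\Big[d^L\sum_{h<j}(d\theta^4)^h+md^R\sum_{h<k}(d\theta^4)^h\Big].\tag{5}$$

Now add the links. A connection from $K_v$ to $K_S$ yields a sequence of $t+1$ links through $t\ge0$ distinct clusters. Any $t+1$ specified links are all present with probability at most $(2/N)^{t+1}$: they either use different pointers or cannot occur together. Summing over their endpoints bounds the conditional connection probability by
$$\frac2N|K_v||K_S|\sum_{t\ge0}\nu^t.$$
Splitting according to whether $\nu\le1/2$, the connection probability is at most
$$\frac4N\,\mathbb E|K_v|\,\mathbb E|K_S|+2\,\mathbb E\nu.$$
Finally, $\Pr(n>N/2)\le C(d^L+md^R)/N$. Lemma 1, (4) and (5) give (1). □

### B.3 PROOF OF THEOREM 2

We first introduce two lemmas. The first concerns the following exploration of $G$.

Initially $S$ and $v$ are *discovered*. To expand a generation $\Phi$, take every undiscovered node with exactly one neighbor in $\Phi$, make it a child of that neighbor, and declare it discovered. Grow a tree from $v$ for $L'=L-1$ generations, and then a forest from $S$ for $R'=\max\{R-1,0\}$ generations. The nodes in the two final generations are the *leaves*.

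No pair of leaves is examined. Given $\sigma$ and the exploration, the edges among leaves are therefore still independent with probabilities $p_{uw}$. The learner sees all these edges, except possibly those inside $S$ when $R=0$.

For a function $g$ on one generation, let $g_h$ be the function $h$ generations below in which each node inherits the value of its ancestor.

**Lemma 6 (Growth of receptive fields)** *Suppose $md^R+d^L\le N^{1-3\delta}$ for a fixed $\delta>0$. There is an event $\mathcal G$ of probability $1-o(1)$ with the following properties.*

*(i) On $\mathcal G$, every node has at most $Cd^h\ln N$ descendants $h$ generations below it, for every $h$.*

*(ii) Let $g$ be determined by $\sigma$ and the exploration up to its generation. Conditionally on this information, and uniformly in $g$ and $h$,*
$$\mathbb E\Big[\Big|\frac{\langle g_h,\mathbf 1\rangle}{d^h}-\langle g,\mathbf 1\rangle\Big|+\Big|\frac{\langle g_h,\sigma\rangle}{(d\theta)^h}-\langle g,\sigma\rangle\Big|\,;\,\mathcal G\Big]\le C\|g\|_2+o(1)\|g\|_1.\tag{6}$$

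*Proof.* Consider the expansion of $\Phi$. The undiscovered nodes act independently, and $w$ becomes a child of $u$ with probability
$$\frac{p_{uw}}{1-p_{uw}}\prod_{u'\in\Phi}(1-p_{u'w}).$$
Let $U_\tau$ be the number of undiscovered nodes with label $\tau$. The expected number of children of $u$ with label $\tau$ is
$$\big(1+O(\tfrac1N)\big)\frac d2(1+\theta\tau\sigma_u)\,\pi_\tau,\qquad \pi_\tau=\frac{2U_\tau}N\prod_{u'\in\Phi}\Big(1-\frac{d(1+\theta\tau\sigma_{u'})}N\Big).\tag{7}$$
Let $n$ be the number of discovered nodes. Let $D$ be the sum of the absolute label sums of all generations created so far, including $S$ and $\{v\}$. Then
$$0\le1-\pi_\tau\le Cn/N,\qquad|\pi_+-\pi_-|\le CD/N.$$
Since $\pi_\tau\le1$ and all depths are at most $H$, we have $\mathbb E\|g_i\|_p^p\le Cd^i\|g\|_p^p$ for $p=1,2$.

Put $\epsilon_*=N^{-\delta}|\theta|^H$, which is at least $1/N$. Call a step *good* if, before it, $n\le N^{1-2\delta}$ and $D\le\epsilon_*N$. In a good step, (7) gives
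$$\langle g_{i+1},\sigma\rangle=\bar\pi_i\,d\theta\,\langle g_i,\sigma\rangle+O(\epsilon_*\|g_i\|_1)+\xi_i,$$
where $\bar\pi_i=(\pi_++\pi_-)/2$. The centered term $\xi_i$ is a sum of conditionally independent contributions, so $\mathbb E\xi_i^2\le Cd^i\|g\|_2^2$. Unroll the recursion and use $\sqrt d<|d\theta|<d$. This gives
$$\mathbb E\Big[\Big|\langle g_h,\sigma\rangle-(d\theta)^h\langle g,\sigma\rangle\prod_{i<h}\bar\pi_i\Big|\,;\text{ these steps are good}\Big]\le C|d\theta|^h\|g\|_2+C\epsilon_*d^h\|g\|_1.\tag{8}$$

We next show that all steps are good with high probability. Apply (8) to the indicators of $\{v\}$ and $S$, noting that $\mathbb E|\sum_{u\in S}\sigma_u|\le\sqrt m$. The expected contribution to $D$ of the generations created before the first bad step is at most
$$C\big(|d\theta|^L+\sqrt m\,|d\theta|^R+\epsilon_*N^{1-3\delta}\big).$$
Since $|d\theta|>\sqrt d$, each of the first two terms is at most
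$$|d\theta|^{(1-3\delta)H}\le N^{-\delta/2}\epsilon_*N.$$
The expected total number of discovered nodes is at most $CN^{1-3\delta}$. By Markov's inequality, a bad step occurs with probability $O(N^{-\delta/2})$.

When all steps are good, $\prod_i\bar\pi_i=1-o(1)$. Also $\epsilon_*d^h\le N^{-\delta}|d\theta|^h$. Thus (8) bounds the second term of (6). For the first term, unroll in the same way the recursion
$$\langle g_{i+1},\mathbf 1\rangle=d\langle g_i,\mathbf 1\rangle+O(N^{-2\delta}\|g_i\|_1)+\xi_i'.$$
This size estimate uses only the condition $n\le N^{1-2\delta}$.

For (i), let $Z_i$ count the descendants of a given node. By Chernoff's bound, each step satisfies
$$\sqrt{Z_{i+1}}\le\sqrt{(d+O(1/N))Z_i}+\sqrt{3\ln N}$$
with probability at least $1-N^{-3}$. Iterate, and take a union bound over nodes and steps. Let $\mathcal G$ be the event that these inequalities hold and all steps are good. □

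The second lemma compares two weightings through intermediate groups of nodes. Fix $\sigma$ and disjoint node sets $V_0,\dots,V_q$ whose pairs have not been examined. Let $f$ be a function on $V_0$ and $g$ a function on $V_q$. For $0<i<q$, partition $V_i$ into groups $B$ and put $\mathbf P_i=\sum_B\mathbf 1_B\mathbf 1_B^\top$. Let $\mathbf A_i$ be the $V_i\times V_{i-1}$ block of the adjacency matrix, with $d/N$ subtracted from every entry. Define
$$T=g^\top\mathbf A_q\mathbf P_{q-1}\mathbf A_{q-1}\cdots\mathbf P_1\mathbf A_1f.\tag{9}$$
For $0<i<q$, set
$$w_i=\sigma^\top\mathbf P_i\sigma,\qquad x_i=\frac{w_i^2}{\|\mathbf P_i\sigma\|_2^2},\qquad\gamma_i=\frac{w_i^2}{N\|\mathbf P_i\|_F^2}.$$
Let $x_0=\langle f,\sigma\rangle^2/\|f\|_2^2$ and $x_q=\langle g,\sigma\rangle^2/\|g\|_2^2$.

**Lemma 7 (Relay)** *We have $\mathbb ET=(d\theta/N)^q\langle f,\sigma\rangle\langle g,\sigma\rangle\prod_iw_i$. If*
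$$\Delta:=\min_{0\le a<b\le q}\ \frac{x_ax_b}N\prod_{a<i<b}\gamma_i\ \ge1,$$
*then $\operatorname{Var}T\le4^q(\mathbb ET)^2/\Delta$.*

*Proof.* Write $\mathbf A_i=(d\theta/N)\sigma_{V_i}\sigma_{V_{i-1}}^\top+\boldsymbol\Xi_i$. All entries of the matrices $\boldsymbol\Xi_i$ are independent and centered, with variance at most $2d/N$. Expand (9) according to the positions at which $\boldsymbol\Xi_i$ is chosen. The empty choice gives the mean, and the $2^q$ terms are orthogonal.

The rank-one factors split each term into independent scalars, one for each maximal run $\boldsymbol\Xi_{a+1},\dots,\boldsymbol\Xi_b$. Orthogonality of monomials gives, for fixed vectors $y,z$,
$$\mathbb E\big(z^\top\boldsymbol\Xi_b\mathbf P_{b-1}\cdots\mathbf P_{a+1}\boldsymbol\Xi_{a+1}y\big)^2\le(2d/N)^{b-a}\|y\|_2^2\|z\|_2^2\prod_{a<i<b}\|\mathbf P_i\|_F^2.$$
Here $y$ is $f$ or $\mathbf P_a\sigma$, and $z$ is $g$ or $\mathbf P_b\sigma$. Divide by the corresponding factors of $(\mathbb ET)^2$. Since $d\theta^2>1$, the run contributes at most $2^{b-a}/\Delta$. Every nonempty choice therefore contributes at most $2^q/\Delta$. □

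*Proof of Theorem 2.*

**① Part (i).** If $\kappa\le1/2$, take $j=L$ and $k=R$ in (1). The first term is $N^{\mathcal I+o(1)}$, and the others are at most $N^{\max\{\ell,\beta+r\}-1+o(1)}$.

If $\kappa>1/2$, put
$$h_S=\frac{1-\beta-r}{2\kappa-1},\qquad h_v=\frac{1-\ell}{2\kappa-1}.$$
The definition of $\mu$ can then be written as
$$\mu(\beta,r)=\beta+r-(1-\kappa)\min\{r,h_S\},\qquad\mu(0,\ell)=\ell-(1-\kappa)\min\{\ell,h_v\}.\tag{10}$$
Take $k=\min\{R,\lfloor(1-\epsilon)h_SH\rfloor\}$ and $j=\min\{L,\lfloor(1-\epsilon)h_vH\rfloor\}$. As $d\theta^4=d^{2\kappa-1}$, the last two terms of (1) tend to zero. As $\theta^2=d^{\kappa-1}$, the first is $N^{\mathcal I+O(\epsilon)+o(1)}$. It tends to zero for small $\epsilon>0$.

**② Part (iii).** Fix $s$. Let $I$ be the set of nodes at distance less than $s$ from $v$, and let $I_0$ be the set of isolated nodes outside $S\cup\{v\}$. Reveal $G$ and all labels outside $I\cup I_0$. By Lemma 3, with high probability the $s$-ball is a tree disjoint from $S$, the set $I_0$ has size $\Theta(N)$, and its label sum is $o(N)$. The size of $I$ is bounded in probability.

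The product $\prod_{u<w}(1-p_{uw})$ is the same for all balanced labelings. The posterior weight of a labeling of $I$ is therefore the product of $p_{uw}/(1-p_{uw})$ over the edges meeting $I$, times the number of labelings of $I_0$ that restore the balance. This binomial coefficient varies by a factor $1+o(1)$ over the labelings of $I$. The posterior thus converges to the tree posterior given the labels at depth $s$. The accuracy is at most $p_s+o(1)$, and we let $s\to\infty$.

**③ Reduction for part (ii).** It suffices to find a constant $c>0$ with the following property. For each $s$, the learner outputs signs $\hat\sigma_u$ for the nodes at distance $s$ from $v$. Their joint law with the labeled ball approaches that of Lemma 5 in total variation, as $N\to\infty$ and then $s\to\infty$. The Bayes rule for the tree then has accuracy approaching $p^*$, and part (iii) gives the matching upper bound.

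**④ Conditions (b) and (c).** Run the exploration of Lemma 6. By Lemma 3 and $m=o(N)$, any fixed number of generations of the test tree converge to the broadcast tree.

*Construction.* Under (b) with $\kappa>1/2$, call the training side *large* if $h_S<r$, and the test side *large* if $h_v<\ell$. In all other cases neither side is large. If a side is large, choose $0<\epsilon<\mathcal I/3$ so that $h_S+\epsilon<r$ and $h_v+\epsilon<\ell$ hold on the respective large sides. Then choose an integer $t$ with $t(2\kappa-1)\epsilon\ge1$.

On a large side, assign the leaves independently and uniformly to one *end layer* and $t$ *relay layers*. In each relay layer, group the leaves by their ancestor $j$ generations above, where $j=\lfloor(h_S+\epsilon)H\rfloor$ on the training side and $j=\lfloor(h_v+\epsilon)H\rfloor$ on the test side. On a side that is not large, all leaves form the end layer.

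Order the layers as $V_0,\dots,V_q$: the test end layer, the test relay layers, the training relay layers, and the training end layer. Let $g$ give each node of $V_q$ the label of its training root. For $u$ in generation $s$ of the test tree, let $f_u$ be the indicator of its descendants in $V_0$. The learner computes the statistic $T_u$ in (9) with $f=f_u$.

*End layers.* Restricting a sum $\langle g_h,\sigma\rangle$ to one random layer divides it by the number of layers on that side, up to an error of variance at most $\|g_h\|_2^2$. This error is absorbed by the term $C\|g\|_2$ in (6). Below, $\asymp$ hides positive constants that may depend on $s$ and $t$.

Apply (6) to the function $\sigma$ on $S$. Since $m\to\infty$, with high probability
$$\langle g,\sigma\rangle/(d\theta)^{R'}\asymp m.$$
Also $\|g\|_2^2=O_P(md^R)$. Thus $x_q$ is at least of order $m(d\theta^2)^R$ in probability.

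Fix $h$ and $\eta>0$, and let $W_u^{(h)}$ be the normalized label sum $h$ generations below $u$, as in Lemma 4. Apply (6) to $(d\theta)^{-h}$ times the indicator of these descendants. The expected $\ell_2$ norm of this function is $O((d\theta^2)^{-h/2})$. Hence, outside an event whose probability vanishes as $N\to\infty$ and then $h\to\infty$, every $u$ with $|W_u^{(h)}|\ge\eta$ satisfies
$$\langle f_u,\sigma\rangle/(d\theta)^{L'-s}\asymp W_u^{(h)},\tag{11}$$
with equal signs. For such $u$, the mass $x_0$ is at least of order $(d\theta^2)^L$ in probability.

*Relay layers.* Suppose the training side is large, and let $n_j$ be the size of the generation $j$ steps above its leaves. The size estimate in (6) gives $n_j=N^{\beta+r-h_S-\epsilon+o(1)}$. Write $M_B$ for the label sum of a group and $\sigma_B$ for the label of its ancestor. Applying (6) to $\sigma$ on that generation gives, in each relay layer,
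$$(d\theta)^{-j}\sum_B\sigma_BM_B\asymp n_j.$$
By Cauchy–Schwarz, $w_i=\sum_BM_B^2$ is at least of order $n_j(d\theta)^{2j}$. Every group has size at most $b_*=Cd^j\ln N$, so $\|\mathbf P_i\sigma\|_2^2\le w_ib_*$ and $\|\mathbf P_i\|_F^2\le n_jb_*^2$. Using (10), we obtain
$$x_i\ge n_j(d\theta^2)^jN^{-o(1)}=N^{\mu(\beta,r)-(1-\kappa)\epsilon-o(1)},\qquad\gamma_i\ge n_j(d\theta^2)^{2j}N^{-1-o(1)}=N^{(2\kappa-1)\epsilon-o(1)}.\tag{12}$$
The same bounds hold on a large test side, with $(0,\ell)$ in place of $(\beta,r)$, whenever some $|W_u^{(h)}|\ge\eta$. Indeed, generation $s+h$ then has at least $\eta|d\theta|^h$ nodes, so the size estimate fails with probability vanishing as $h\to\infty$.

*The relay condition.* We check that $\Delta\to\infty$ for every $u$ with $|W_u^{(h)}|\ge\eta$. If neither side is large, then $q=1$ and $\Delta$ is at least of order $m(d\theta^2)^{R+L}/N$, which tends to infinity. Otherwise, all $\gamma_i$ exceed $1$, and there are two kinds of pairs $a<b$.

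- *Both layers are on the same large side.* Take the training side; the test side is identical. Since $r>h_S+\epsilon$, the exponent for $x_i$ in (12) is at least the end-layer exponent $\beta+\kappa r$. Also $\mu(\beta,r)=1-\kappa h_S$. The exponent of $x_ax_b/N$ is therefore at least
$$\beta+\kappa r-\kappa h_S-(1-\kappa)\epsilon\ge(2\kappa-1)\epsilon>0.$$
- *The layers are on opposite sides.* If one is the end layer of a large side, the product contains all $t$ factors $\gamma_i$ of that side, which multiply to at least $N^{1-o(1)}$. Any other layer has mass at least $N^{\mu-\epsilon-o(1)}$, where $\mu<1$ is the exponent of its side. The expression in $\Delta$ is thus at least $N^{\mathcal I-2\epsilon-o(1)}$.

By Lemma 7 and (11), the number $\theta^{q+R'+L'-s}T_u$ has the sign of $W_u^{(h)}$ with high probability. If the subtree of $u$ dies within $h$ generations, then $T_u=0$.

Now let $N\to\infty$, then $h\to\infty$, and then $\eta\to0$. By Lemma 4, these two cases exhaust all the probability. Jointly for all $u$, the learner therefore obtains in the limit $\operatorname{sign}W_u\in\{-1,0,1\}$, where $W_u$ is the martingale limit of the subtree of $u$.

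*Output.* Given that $u$ has $D_0$ children, $\tau_uW_u$ is a sum of $D_0$ independent identically distributed terms of mean $1/d$. Fix $D_0$ so large that this sum is positive with probability above $1/2$. Output the recovered sign if it is nonzero and $u$ has exactly $D_0$ children. Otherwise output a fair coin. On the broadcast tree, these outputs are conditionally independent with mean $c\tau_u$, for a constant $c>0$ independent of $s$. This is what ③ requires.

**⑤ Condition (a).** By passing to subsequences, assume either $md^R/N\to\infty$ or $d^L/N\to\infty$. Condition on the edges meeting the nodes at distance less than $s$ from $v$, and on the labels in the $s$-ball. Delete the nodes at distance less than $s$, and call the remaining graph $G'$. Its edges are unexamined, and $S$ is disjoint from the ball with high probability.

In the first case, choose half of $S$ as *sources* and put $\Lambda=R$. In the second, make each depth-$s$ node a source independently with probability $1/2$ and put $\Lambda=L-s$. The learner sees $\Lambda$ hops around the sources in $G'$. If there are no depth-$s$ nodes, there is nothing to output. Otherwise the number $m'$ of sources tends to infinity in probability, as $N\to\infty$ and then $s\to\infty$.

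*A short list of candidates.* Fix $\alpha>0$ such that $d_1=(1-\alpha)d$ satisfies $d_1\theta^2>1$. Put each edge of $G'$ into $G_2$ with probability $\alpha$, and into $G_1$ otherwise. Put each node into a seed set $Q$ with probability $\zeta$. For every guess $z\in\{\pm1\}^Q$, define
$$x^z_u=\operatorname{clip}\Big(\frac1{K\zeta(d_1\theta)^t}\sum_{w\in Q:\ \operatorname{dist}_{G_1}(u,w)=t}z_w\Big),$$
where clip truncates to $[-1,1]$. We choose the constants in the order $K,\zeta,t$.

Take the true guess $z=\sigma_Q$, and write $X/K$ for $\sigma_u$ times the argument of clip. On the limiting tree, $\mathbb EX=1$. Seed sampling adds variance at most $1/(\zeta(d_1\theta^2)^t)$. By Lemma 4, $\mathbb EX^2\le C_0$ once $t$ is large in terms of $\zeta$, with $C_0$ independent of $\zeta$. Set $K=2C_0$ and $c_1=1/(2K)$. Since $\operatorname{clip}(y)\ge y-y^2$, Lemma 3 gives, with high probability,
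$$\omega(x^{\sigma_Q})\ge c_1-o(1),\qquad\text{where }\omega(x)=\langle x,\sigma\rangle/N.\tag{13}$$

*Validation.* For $x$ with entries in $[-1,1]$, let
$$\Psi(x)=\frac2{\alpha d\theta N}\sum_{u<w}\Big(\mathbf 1\{uw\in G_2\}-\frac{\alpha d}N\Big)x_ux_w.$$
Condition on $\sigma$, $Q$ and $G_1$, which has $O(N)$ edges with high probability. Pairs outside $G_1$ belong to $G_2$ independently with probabilities $\alpha p_{uw}+O(N^{-2})$. Hence $\Psi(x)$ has mean $\omega(x)^2+O(1/N)$. By Bernstein's inequality, there is $c_2\in(0,1)$, independent of $\zeta$ and $t$, such that
$$\Pr\big(|\Psi(x)-\omega(x)^2|>c_1^2/8\big)\le e^{-c_2N}.$$
Take $\zeta=c_2/2$. A union bound over the $2^{|Q|}$ guesses shows that, with high probability,
$$|\Psi(x^z)-\omega(x^z)^2|\le c_1^2/8\quad\text{for every }z.\tag{14}$$

*Coverage.* Call $u$ *covered* if its distance from the sources in $G'$ is less than $\Lambda-t$. Let $\tilde x^z$ equal $x^z$ on covered nodes and zero elsewhere. The learner can compute both $\tilde x^z$ and $\Psi(\tilde x^z)$. The two vectors differ only at *missed* nodes, namely uncovered nodes that have some node at $G_1$-distance $t$.

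To bound the probability that a node $u$ is missed, explore from $u$ and from the sources to a common depth $\Lambda_1$. Choose $\Lambda_1-\frac12\log_d(N/m')$ tending to infinity so slowly that $2\Lambda_1+1<\Lambda-t$ and $(m'+1)d^{\Lambda_1}\le N^{1-3\delta}$ for some $\delta>0$. This is possible because $m'd^\Lambda/N\to\infty$ and $\beta<1$.

The size estimate of Lemma 6 applies, with the deleted nodes counted as discovered. Suppose that generation $t$ of $u$ has at least $n_0$ nodes. Except with probability $C/\sqrt{n_0}+C/\sqrt{m'}+o(1)$, the two leaf sets then have sizes at least $n_0d^{\Lambda_1-t}/2$ and $m'd^{\Lambda_1}/2$. The product of these sizes divided by $N$ tends to infinity. An edge thus joins the two sets with high probability, and $u$ is covered. It follows that
$$\Pr(u\text{ is missed})\le\Pr(0<Z_t<n_0)+C/\sqrt{n_0}+C/\sqrt{m'}+o(1),$$
where $Z_t$ is a generation size of the broadcast tree. This is arbitrarily small for large $n_0$, $t$ and $m'$.

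The sum of the squared degrees is $O_P(N)$. By Markov's inequality and Cauchy–Schwarz, both the missed nodes and the edges meeting them number an arbitrarily small multiple of $N$, with probability arbitrarily close to one. On that event, (13) and (14) give
$$\omega(\tilde x^{\sigma_Q})^2\ge\tfrac56c_1^2,\qquad|\Psi(\tilde x^z)-\omega(\tilde x^z)^2|\le\tfrac16c_1^2\quad\text{for every }z.$$
The learner chooses a maximizer $\tilde x$ of $\Psi(\tilde x^z)$, breaking ties at random. Then $|\omega(\tilde x)|\ge c_1/2$.

*Output.* Center $\tilde x$ and divide by two, obtaining $\hat x$ with entries in $[-1,1]$. Put $\omega=\omega(\hat x)$, so that $|\omega|\ge c_1/4-o(1)$. The classes are balanced up to $O(1)$ nodes. The average of $\hat x$ over class $\tau$ is therefore $\tau\omega+o(1)$.

The construction treats all non-source nodes of $G'$ symmetrically. Within each class, the values of $\hat x$ at the non-source training nodes and the non-source depth-$s$ nodes thus form a uniform sample without replacement. The average $\hat\omega$ of $\sigma_u\hat x_u$ over the non-source training nodes equals $\omega+o(1)$ with high probability, because $m\to\infty$.

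At a non-source depth-$s$ node, output a random sign of mean $\operatorname{clip}(c_1\hat x_u/(5\hat\omega))$. At a source, output a fair coin. In the limit, the outputs are conditionally independent with mean $c\sigma_u$, where $c=c_1/5$ in the first case and $c=c_1/10$ in the second. The constant does not depend on $s$ or $t$, so ③ completes the proof. □

### B.4 PROOF OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* Take $j=k=R=L$ in (1). The bound becomes
$$(2\,\mathrm{Acc}(L,L)-1)^2\le\frac{Cm}N\max\{d,d^2\theta^4\}^L,$$
with an additional factor $L+1$ when $d\theta^4=1$. This proves the impossibility statements.

For the converse, accuracy is monotone in $L$, so we may assume $L-L^*=o(H)$. If $d\theta^4\le1$, condition (a) of Theorem 2 holds. If $d\theta^4>1$, then $r=\ell=(1-\beta)/(2\kappa)<1-\beta$, and condition (c) holds. □

*Proof of Corollary 2.* We have $\mu(\beta,0)=\beta$, and $\mu(0,\ell)$ is strictly increasing in $\ell$. For $\ell<1$, the inequality $\mathcal I>0$ holds exactly when $\kappa\ell>1-\beta$, or when $\kappa>1/2$ and $\kappa(1-\ell)<\beta(2\kappa-1)$. This is the condition $\ell>\ell^*$, and likewise $\mathcal I<0$ exactly when $\ell<\ell^*$. Theorem 2 gives the result for $\ell\ne1$. If $\ell=1>\ell^*$, use monotonicity in $L$. □

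## C FURTHER DISCUSSION ON INTERPLAY

**Insights.** Within our model, the results have three consequences for graph learning.

- **Counting nearby pairs is correct for weakly informative edges.** The expected number of training nodes within $L$ hops of $v$ is of order at most $md^L/N$. For $d\theta^4<1$, supervised learning becomes possible exactly when this quantity becomes large.
- **Overlap of receptive fields suffices for strongly informative edges.** For $d\theta^4>1$, optimal accuracy is attainable while $md^L/N\to0$. The information passes through unlabeled nodes where the training and test fields meet.
- **A global workspace must hear from other nodes.** A memory written only from the $L$-hop fields of the training nodes and the test node is still part of an $(L,L)$-learner. Below $L^*$ it cannot beat chance, however large it is. A workspace written by all nodes, or a positional encoding of the whole graph as in Sun et al. (2024), falls outside Theorem 1. Some access of this nonlocal kind is necessary below the threshold.

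**Heterophilic graphs.** Every threshold depends on $\theta$ only through $\theta^2$. In this model, a heterophilic graph therefore needs the same amount of interplay as a homophilic graph with the same $d$ and $|\theta|$.
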